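\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}

\title{Uniqueness at long horizons in an attractive mean-field game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the agents of a mean-field game (MFG) attract one another, long time horizons are the usual source of multiple equilibria. We prove that the opposite holds for the viscous quadratic MFG on the real line with a reward linear in the local density and a convex potential of superquadratic power growth, such as $x^4$. For every strength of attraction, there is a horizon beyond which the game has exactly one equilibrium. This horizon does not depend on the data. These may be arbitrary initial and final distributions with finite moments, or such an initial distribution and a convex terminal cost bounded below. If all agents start from one point, the equilibrium is unique at every horizon. The proof labels agents by their rank in the population and gives two monotonicity formulas for pairs of equilibria, one for each direction of time. We also show that uniqueness can fail at an intermediate horizon. For even potentials and rewards $gm^\alpha$ with $\alpha>2$ and suitable $g$, it fails at arbitrarily long horizons.
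\end{abstract}

\section{Introduction}

Mean-field games \cite{LL,HMC} describe Nash equilibria of large populations by a Hamilton--Jacobi--Bellman equation, solved backward in time, and a Fokker--Planck equation, solved forward. The data are split between the two ends of the time interval, so uniqueness is a global question. Without it, the model does not say what the population will do.

Uniqueness at all horizons is classical under Lasry--Lions monotonicity \cite{LL} or displacement monotonicity \cite{GMMZ}. A local reward for crowding satisfies neither condition. For non-monotone games, the general results require a short horizon \cite{BF} or weak attraction \cite{CP}. Recent work on long horizons constructs solutions near a stable stationary state, for data close to that state \cite{CDB,GKM}, and does not exclude other solutions. In the other direction, a long horizon is the standard way to produce several equilibria \cite{BC,CT,Cir}.

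Rezaei Lori and Grover \cite{RG} studied this question for agents on the line, with a quartic potential and the reward $gm^\alpha$ of \cite{USG}. They reduced the game to a four-dimensional boundary value problem and continued its solutions numerically in the horizon $T$. For $\alpha=3$ they found many branches, distinguished by a rotation number. For $\alpha=1$ they found a single branch. A reduced model cannot establish uniqueness for the game, since it does not see equilibria in which the population breaks into groups. The turnpike property cannot establish it either, since different equilibria may approach the same stationary state along different routes.

The goal of this paper is to prove global uniqueness for the full system with $\alpha=1$, at any strength of attraction. For superquadratic convex potentials we show that the bifurcation diagram consists of one branch beyond a horizon $T_0$ that is independent of the data (Theorem~\ref{thm:long}). For a population starting from a point, it consists of one branch at all horizons (Theorem~\ref{thm:point}). Both statements concern all equilibria, including those that are not minimizers of the associated action. To our knowledge, they are the first global uniqueness theorems for a local attractive coupling that allow arbitrary coupling strength, arbitrarily long horizons and general data. Theorem~\ref{thm:many} shows that the restriction $T\ge T_0$ is needed, and that the conclusion is false for every $\alpha>2$.

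The proof subtracts from the drift of an agent a multiple of its rank. This is a mean-field form of the known correspondence between the attractive delta Bose gas and diffusions interacting through their ranks \cite{LD,Ts2}. We show that the corrected drifts become increasing in finite time, by a two-point maximum principle of the kind used in \cite{AC,Con}. We then compare two equilibria at equal rank. The pairing resembles the one used under displacement monotonicity, but here the sign comes from the solutions and not from the cost.

\section{The Quadratic MFG PDE and Main Results}

Each agent follows $d\xi=-u_x\,dt+\sqrt2\,dW$ on $\R$. The value function $u$ and the density $m$ solve
\begin{equation}\label{eq:mfg}
-u_t-u_{xx}+\tfrac12u_x^2=2V(x)-2gm^\alpha,\qquad m_t-m_{xx}-(mu_x)_x=0,\qquad 0<t<T,
\end{equation}
with $g>0$. Except in Theorem~\ref{thm:many}(b) and the Appendix, we take $\alpha=1$. After a rescaling of $t$ and $u$, the single-branch example of \cite{RG} is the case $V=x^4/4$, $g=4$.

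\paragraph{Standing assumptions.} The potential $V\ge0$ is smooth and convex. Either $V''$ is bounded, or $V$ is \emph{superquadratic}, meaning that $c|x|^\kappa\le V''(x)\le C|x|^\kappa$ for large $|x|$ and some $\kappa,c,C>0$. We prescribe the initial distribution $m_0$, together with one of the following:
\begin{itemize}
\item a final distribution $m_T$ (the \emph{planning problem});
\item a terminal cost $u_T:\R\to\R$ that is convex and bounded below (the \emph{terminal cost problem}).
\end{itemize}
The distributions $m_0,m_T$ are probability measures with finite moments of all orders. They may have atoms.

\paragraph{Equilibria.} The Cole--Hopf variables $\Phi=e^{-u/2}$ and $\Gamma=m/\Phi$ satisfy
\begin{equation}\label{eq:CH}
-\Phi_t=\Phi_{xx}-V\Phi+gm^\alpha\Phi,\qquad \Gamma_t=\Gamma_{xx}-V\Gamma+gm^\alpha\Gamma .
\end{equation}
We use the Feynman--Kac form of these equations. Let $k_t(y,z)$ be the kernel of $e^{t(\partial_x^2-V)}$. The \emph{bridge} from $y$ to $z$ on a time interval is the law of the Brownian bridge $\xi$ (with generator $\partial_x^2$), weighted by $e^{-\int V(\xi_t)dt}$ and normalized. Its expectation is denoted by $\E_{yz}$. A \emph{flow} is a measurable family $m(t,\cdot)$, $0<t<T$, of probability densities. For a flow, set
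\[
k^m(t_1,y;t_2,z)=k_{t_2-t_1}(y,z)\,\E_{yz}\exp\Big(g\int_{t_1}^{t_2}m(t,\xi_t)^\alpha dt\Big).
\]
The flow is an \emph{equilibrium} if there are nonnegative $\sigma$-finite measures $\gamma,\varphi$ such that
\begin{equation}\label{eq:def}
\Gamma(t,x)=\int k^m(0,y;t,x)\,\gamma(dy),\qquad \Phi(t,x)=\int k^m(t,x;T,z)\,\varphi(dz),\qquad m=\Phi\Gamma,
\end{equation}
with $\Phi(0,\cdot)\gamma=m_0$, and with $\Gamma(T,\cdot)\varphi=m_T$ or $\varphi=e^{-u_T/2}dz$, according to the problem. This is the Nash condition: $u$ is the value function of an agent facing $m$, and $m$ is the distribution of the optimally controlled state. The flow determines the control $-u_x$.

\begin{theorem}[Long horizons]\label{thm:long}
Let $g>0$ be arbitrary.
\begin{enumerate}
\item[(a)] If $V$ is superquadratic, there is $T_0=T_0(g,V)$ such that, for all $T\ge T_0$ and all data as above, the planning problem and the terminal cost problem each have exactly one equilibrium.
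\item[(b)] If $V''$ is bounded and $\liminf_{|x|\to\infty}V''>0$, the same holds for $T\ge C(g,V)(1+L)$, provided the prescribed distributions are supported in $[-L,L]$.
\end{enumerate}
\end{theorem}

\begin{theorem}[A common starting point]\label{thm:point}
If $m_0$ is a point mass, then for all $g>0$ and all $T>0$ the planning problem and the terminal cost problem each have exactly one equilibrium.
\end{theorem}

Theorem~\ref{thm:point} includes $V=0$. In that case \eqref{eq:CH} is the saddle-point system for the one-point upper tail of the weak-noise KPZ equation, with initial height $-u_T/2$ and Lagrange multiplier $g$ \cite{KMS}. This system has been solved by inverse scattering for special initial heights \cite{KLD,Ts1}. The theorem shows that it has exactly one solution of the form \eqref{eq:def} for every $g>0$ and every concave initial height that is bounded above.

\begin{theorem}[Multiplicity]\label{thm:many}
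\leavevmode
\begin{enumerate}
\item[(a)] Let $\alpha=1$ and let $g$ be large, depending on $V$. There is a smooth density $m_0=m_T$ for which the planning problem with $T=24/g$ has at least two equilibria.
\item[(b)] Let $\alpha>2$ and let $V$ be even and superquadratic. There are $g>0$, $T_1>0$ and a smooth density $m_0=m_T$ for which the planning problem has at least two equilibria at each horizon $nT_1$, $n=1,2,\dots$
\end{enumerate}
\end{theorem}

Below, $c$ and $C$ depend only on $g$ and $V$. Constants $C_*$ and exponents $n$ may also depend on $T$, on the data and on the order of the moment considered. We often use the symmetry $(t,\Phi,\Gamma)\mapsto(T-t,\Gamma,\Phi)$ of \eqref{eq:def}, which we call \emph{time reversal}.

\section{Estimates valid for every equilibrium}

We use the following known facts.
\begin{enumerate}
\item[(F1)] Marginals of log-concave functions are log-concave \cite{BL}. Hence $k_t(y,x)e^{(x-y)^2/4t}$ is jointly log-concave, and $k_t$ preserves log-concavity. Also, weighting a Gaussian measure by a log-concave function does not increase the centered absolute moments of order $p\ge1$ of a linear functional \cite[Theorem~5.1]{BL}. Both statements pass to path space by discretizing time.
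\item[(F2)] If $V$ is superquadratic and $\psi$ is the ground state of $-\partial_x^2+V$, then for each $t>0$ the ratio $k_t(y,x)/(\psi(y)\psi(x))$ lies between two positive constants \cite{DS}. The function $\psi$ is bounded, and it is log-concave by (F1).
\end{enumerate}
The kernel $k_t$ is at most the heat kernel. By Jensen's inequality it is at least $e^{-C_*(1+|x|+|y|)^n}$, for $t$ in a compact subset of $(0,T]$. By (F1), the function $b_0^y=-2\partial_x\log k_t(y,x)$ therefore satisfies
\begin{equation}\label{eq:b0}
\partial_xb_0^y\ge1/t,\qquad |b_0^y(t,x)|\le C_*(1+|x|+|y|)^n,
\end{equation}
where the second bound is locally uniform in $t\in(0,T]$.

\subsection{Bounds on the density}

\begin{lemma}\label{lem:bridge}
Under any bridge on $[0,\tau]$, the density of $\xi_t$ is at most $C\min(1,t,\tau-t)^{-1/2}$, whatever the endpoints. For bridges on $[0,T]$ and $p\ge1$,
\[
\E_{yz}|\xi_t-y|^p\le C_*(1+|y|+|z|)^n\,t^{p/2}.
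\]
\end{lemma}

\begin{proof}
Let $e(t)=\E_{yz}\xi_t$ and $\phi\in C_c^\infty(0,\tau)$. By the Cameron--Martin formula, the entropy of the bridge relative to the law of $\xi-\eps\phi$ is
\[
h(\eps)=-\frac\eps2\int e\phi''+\frac{\eps^2}4\int\phi'^2+\E_{yz}\int\big(V(\xi+\eps\phi)-V(\xi)\big).
\]
Since $h\ge0=h(0)$, we have $h'(0)=0$. Thus $e''=2\E_{yz}V'(\xi_t)$. By (F1), the moments of $|\xi_t-e(t)|$ are at most those of a centered Gaussian of variance $2t$.

Take $\tau=T$. As $V'$ is nondecreasing, $e''\ge-C_*$ where $e\ge0$, and $e''\le C_*$ where $e\le0$. So $|e|\le C_*+|y|+|z|$. Then $e''$ and $e'$ are bounded by polynomials in $|y|+|z|$, which gives the moment bound.

For the density bound, conditioning on the path at two times symmetric about $t$ reduces us to $\tau=2t\le2$. We claim that
\begin{equation}\label{eq:V2}
\E_{yz}V''(\xi_\sigma)\le Ct^{-2}\qquad\text{for }t/2\le\sigma\le3t/2 .
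\end{equation}
Only the superquadratic case needs proof. There $e''\ge ce^{1+\kappa}-C$ where $e\ge0$. For a large constant $K$, the function $K\big(t/(\sigma(2t-\sigma))\big)^{2/\kappa}$ satisfies the opposite inequality and is infinite at both ends. Hence it bounds $e$, and likewise $-e$. This gives \eqref{eq:V2}.

Choose $\phi$ supported in $[t/2,3t/2]$, with $\phi(t)=1$ and $|\phi'|\le C/t$. Then
\[
h''(0)=\int\big(\tfrac12\phi'^2+\phi^2\,\E_{yz}V''(\xi)\big)\le C/t .
\]
If $f$ is the density of $\xi_t$, Pinsker's inequality gives $\|f(\cdot+\eps)-f\|_1^2\le2h(\eps)$. Therefore $\|f\|_\infty\le\|f'\|_1\le Ct^{-1/2}$.
\end{proof}

Let $m$ be any flow and $K>0$. Since $\int m\,dx=1$, the lemma gives $K\E_{yz}\int m(t,\xi_t)dt\le1/2$ on all sufficiently short intervals, for all endpoints. By the Markov property, the $j$th term of the exponential series then has expectation at most $2^{-j}$ (Khasminskii's argument). Subdividing a general interval, we obtain
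\begin{equation}\label{eq:Kh}
\E_{yz}\exp\Big(K\int_{t_1}^{t_2}m(t,\xi_t)dt\Big)\le e^{C_K(1+t_2-t_1)},\qquad\text{so}\qquad k\le k^m\le e^{C(1+t_2-t_1)}k .
\end{equation}

Now let $m$ be an equilibrium. It is the flow of marginals of a path law $P$. Under $P$, the pair $(\xi_0,\xi_T)$ has law $k^m(0,y;T,z)\gamma(dy)\varphi(dz)$, and the conditional laws given the values at two times are bridges weighted by $e^{g\int m}$. Conditioning at the times $t\pm\min(1,t,T-t)$ gives
\begin{equation}\label{eq:sup}
m(t,x)\le C\min(1,t,T-t)^{-1/2}.
\end{equation}
The Harnack inequality and interior parabolic regularity now show that $\Phi$ and $\Gamma$ are smooth positive solutions of \eqref{eq:CH} on $(0,T)\times\R$.

The variable $\xi_T$ has finite moments in the terminal cost problem too. Indeed, its conditional density given $\xi_0=y$ is at most $\exp\big(C_*(1+|y|)^n-(z-y)^2/4T\big)$, so its conditional moments grow polynomially in $y$. Write $m_T$ for its law in both problems. By Lemma~\ref{lem:bridge} and \eqref{eq:Kh}, all moments of $m(t)$ are bounded on $(0,T)$, and in the Wasserstein distance
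\begin{equation}\label{eq:W2}
W_2(m(t),m_0)\le C_*\sqrt t,\qquad W_2(m(t),m_T)\le C_*\sqrt{T-t}.
\end{equation}

\subsection{Bounds on the drifts}

Define
\[
a=-2\Phi_x/\Phi=u_x,\qquad b=-2\Gamma_x/\Gamma,\qquad \Lambda(t)=1+\log^+\frac1{T-t}.
\]
Thus $-a$ and $-b$ are the drifts of the path forward and backward in time.

\begin{lemma}\label{lem:drift}
Every equilibrium has the following properties.
\begin{enumerate}
\item[(a)] The function $b^y=-2\partial_x\log k^m(0,y;t,x)$ satisfies $|b^y-b_0^y|\le e^{C(1+t)}\Lambda(t)$.
\item[(b)] If $V$ is superquadratic, then $|b+2\psi'/\psi|\le C\Lambda(t)$ for $2\le t<T$.
\item[(c)] In the terminal cost problem, $a_0=-2\partial_x\log\int k_{T-t}(x,z)e^{-u_T(z)/2}dz$ is nondecreasing in $x$, and $|a-a_0|\le e^{C(1+T-t)}\Lambda(T-t)$. If $V$ is superquadratic or $m_0$ has compact support, then $\sup_x|a-a_0|\to0$ as $t\to T$.
\end{enumerate}
\end{lemma}

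\begin{proof}
Let $\Gamma_0>0$ be log-concave in $x$ and evolve by the kernel $k$. The operator
\[
Q_{\sigma,t}f(x)=\Gamma_0(t,x)^{-1}\int k_{t-\sigma}(x',x)\Gamma_0(\sigma,x')f(x')\,dx'
\]
is the transition operator of a diffusion run backward in time. Its drift $2\partial_x\log\Gamma_0$ is nonincreasing in $x$. Under reflection coupling \cite{LR}, the distance between two copies is therefore dominated by a Brownian motion until they meet. Hence $\|\partial_xQ_{\sigma,t}f\|_\infty\le C(t-\sigma)^{-1/2}\|f\|_\infty$. If $\rho\Gamma_0$ evolves by $k^m$, Duhamel's formula reads
\begin{equation}\label{eq:Duh}
\rho(t)=Q_{t_1,t}\,\rho(t_1)+g\int_{t_1}^tQ_{\sigma,t}(m\rho)(\sigma)\,d\sigma .
\end{equation}

For (a), take $\Gamma_0=k_t(y,\cdot)$, $\rho=k^m/k$ and $t_1=0$. The first term of \eqref{eq:Duh} equals $1$, and $1\le\rho\le e^{C(1+t)}$. The claim follows from \eqref{eq:sup}, since
\[
\int_0^t(t-\sigma)^{-1/2}\min(1,\sigma,T-\sigma)^{-1/2}d\sigma\le C\big(\sqrt t+\Lambda(t)\big).
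\]

For (b), let $\Gamma_0$ be the evolution of $\psi$, and take $\rho=\Gamma/\Gamma_0$ and $t_1=t-1$. By (F2) and \eqref{eq:Kh}, the supremum of $\rho$ on $[t-1,t]\times\R$ is at most $C$ times its infimum. The same estimate then applies.

The first two claims of (c) follow from (F1) and the time-reversed proof of (a). Under the extra assumption, $\Gamma$ is bounded near $t=T$, by (F2) or because $\gamma$ is a finite measure. As $\Phi$ is bounded, so is $m$ near $t=T$. Then \eqref{eq:Duh} gives $|a-a_0|=O(\sqrt{T-t})$.
\end{proof}

By \eqref{eq:def}, $b(t,\xi_t)=\E_P[\,b^{\xi_0}(t,\xi_t)\mid\xi_t]$. So (a), \eqref{eq:b0} and the moment bounds give, for $p<\infty$,
\begin{equation}\label{eq:Lp}
\|b(t)\|_{L^p(m(t))}\le C_*\Lambda(t),\qquad \|a(t)\|_{L^p(m(t))}\le C_*\Lambda(T-t).
\end{equation}
The first bound is uniform for $t$ away from $0$, and the second for $t$ away from $T$.

\section{Monotonicity of the rank-corrected drifts}

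The \emph{rank} of an agent at $x$ is $M(t,x)=\int_{-\infty}^xm(t,y)\,dy$. From \eqref{eq:CH} we have $M_t=-m_x-mb$, and
\[
b_t-b_{xx}+bb_x=2V'-2gm_x,\qquad M_t-M_{xx}+bM_x=-2m_x .
\]
Because the reward is linear, the two terms in $m_x$ can be cancelled. The \emph{rank-corrected drifts} $A=a-gM$ and $B=b-gM$ satisfy
\begin{equation}\label{eq:AB}
B_t-B_{xx}+bB_x=2V',\qquad -A_t-A_{xx}+aA_x=2V'.
\end{equation}
The attraction now enters only through $b=B+gM$ and $a=A+gM$, where $0\le M\le1$. Put
\[
\nu(r)=2\inf_x\big(V'(x+r)-V'(x)\big),\qquad r\ge0 .
\]
This function is nonnegative and nondecreasing.

\begin{lemma}\label{lem:two}
Let $0<t_1<t_2<T$ and $0<r_*\le\infty$. Suppose that on $[t_1,t_2]\times\R$ the function $b$ is within a bounded distance of a continuous function that is nondecreasing in $x$. Let $\omega(t,r)$ be smooth and bounded for $t_1\le t\le t_2$, $0\le r\le r_*$, with
\begin{equation}\label{eq:sub}
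\omega_r\ge0,\qquad \omega_t-4\omega_{rr}+(\omega+g)\omega_r\le\nu(r).
\end{equation}
If $B(t,x+r)-B(t,x)\ge\omega(t,r)$ holds for $t=t_1$, for $r=0$, and for $r=r_*$ when $r_*<\infty$, then it holds throughout.
\end{lemma}

\begin{proof}
For $0\le y-x\le r_*$, let $D=B(t,y)-B(t,x)-\omega(t,y-x)$ and
\[
\mathcal L=\partial_t-(\partial_x-\partial_y)^2+b(t,x)\partial_x+b(t,y)\partial_y .
\]
We have $b(t,y)-b(t,x)\le D+\omega+g$. Hence \eqref{eq:AB} and \eqref{eq:sub} give $\mathcal LD+\omega_rD\ge0$. By the assumption on $b$, the function $D$ is bounded below, and $xb(t,x)\ge-K|x|$ for some $K$. So $\Psi=e^{K't}(1+x^2+y^2)$ satisfies $\mathcal L\Psi>0$ for large $K'$.

If $D+\delta\Psi$ were negative somewhere, for some $\delta>0$, it would have a negative minimum off the parabolic boundary. There $(\mathcal L+\omega_r)(D+\delta\Psi)\le0$, which is impossible. Now let $\delta\to0$.
\end{proof}

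\subsection{General data}

\begin{proposition}\label{prop:long}
Under the assumptions of Theorem~\ref{thm:long} there are $\eps=\eps(g,V)>0$ and $\tau\ge3$ such that every equilibrium with $T>\tau$ satisfies
\[
B_x\ge\eps\quad\text{for }\tau\le t<T,\qquad A_x\ge\eps\quad\text{for }0<t\le T-\tau .
\]
We have $\tau\le C$ in case (a), and $\tau\le C(1+L)$ in case (b).
\end{proposition}

\begin{proof}
We first check that the hypothesis on $b$ in Lemma~\ref{lem:two} holds on compact subintervals of $[2,T)$, and that
\begin{equation}\label{eq:N}
B(2,x+r)-B(2,x)\ge-N\qquad(r\ge0).
\end{equation}
In case (a) this follows from Lemma~\ref{lem:drift}(b), with $N=C$.

In case (b), write the Brownian bridge as a straight line plus a centered bridge, and differentiate the Feynman--Kac formula twice. This shows that the convex function $-\log k_t(y,x)-(x-y)^2/4t$ has Hessian at most $t\sup V''$. So $|b_0^y-b_0^0|\le C(t+1/t)|y|$. As $b$ is an average of the $b^y$ with $|y|\le L$, Lemma~\ref{lem:drift}(a) gives the claim with $N=C(1+L)$.

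The time-reversed claims for $a$ and $A$ hold for the same reasons in the planning problem, and by Lemma~\ref{lem:drift}(c) in the terminal cost problem. It therefore suffices to treat $B$.

Fix $r_0$ with $\nu(r_0)>0$. Let $\phi$ be smooth and nondecreasing, equal to $e^{(1+g)r}-1$ on $[0,r_0]$, and constant for large $r$. The function $1-4\phi''+(1+g)\phi'$ is bounded, and it is negative on $[0,r_0]$. So we can choose $\eps\in(0,1]$ with
\[
\eps\phi\le1,\qquad \eps\big(1-4\phi''+(1+g)\phi'\big)\le\nu .
\]
Set $\tau=2+(N+1)/\eps$. By \eqref{eq:N}, Lemma~\ref{lem:two} applies on $[2,\tau]$ with $r_*=\infty$ and $\omega=\eps\phi(r)-\eps(\tau-t)$. After time $\tau$ it applies with $\omega=\eps\phi(r)$. Dividing by $r$ and letting $r\to0$ gives $B_x\ge\eps\phi'(0)\ge\eps$.
\end{proof}

\subsection{A common starting point}

\begin{proposition}\label{prop:point}
If $m_0=\delta_y$, then every equilibrium satisfies $B_x>0$ on $(0,T)\times\R$.
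\end{proposition}

\begin{proof}
Here $b=b^y$, so Lemma~\ref{lem:two} is available on every compact subinterval of $(0,T)$. By Lemma~\ref{lem:drift}(a) and \eqref{eq:b0}, there is $N>0$ such that for all small $t_1$,
\[
B(t,x+r)-B(t,x)\ge\frac r{2t_1}-N\qquad(t_1\le t\le2t_1,\ r\ge0).
\]
Take $r_*=\sqrt{t_1}$ and $\omega=(N/t_1)(r^2/2+t-2t_1)$. If $3(N+g)r_*\le1$, then \eqref{eq:sub} and the three boundary inequalities hold on $[t_1,2t_1]$. Hence $B(2t_1,\cdot)$ is nondecreasing. The lemma with $\omega=0$ and $r_*=\infty$ propagates this to later times. Since $t_1$ is arbitrarily small, $B_x\ge0$ on $(0,T)$.

By \eqref{eq:AB}, $B_x$ is a supersolution of a linear parabolic equation. It does not vanish identically at any time, because $B(t,\cdot)$ is unbounded. The strong maximum principle gives $B_x>0$.
\end{proof}

\section{Uniqueness: comparison of two equilibria at equal rank}

\subsection{The two monotonicity formulas}

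Let $X(t,s)$, $0<s<1$, be the inverse of $M(t,\cdot)$, and let $J(t,s)=m(t,X(t,s))$. Then $X_s=1/J$ and $J_s=-(a+b)/2$. In this section we regard $a,b,A,B$ as functions of $(t,s)$, and take time derivatives at fixed $s$. We keep the notation $A_x=JA_s$ and $B_x=JB_s$. The equation for $M$ and the first equation of \eqref{eq:AB} become
\begin{equation}\label{eq:Lag}
X_t=B+gs+J_s,\qquad B_t=(J^2B_s)_s+2V'(X).
\end{equation}

Take two equilibria with the same $g$, $V$ and $T$. Write $\Delta$ for the difference of their values at the same $(t,s)$. The term $gs$ drops out of all such differences. Define
\[
F_A=-\int_0^1\Delta A\,\Delta X\,ds,\qquad F_B=\int_0^1\Delta B\,\Delta X\,ds,\qquad \mathcal R=\int_0^1\frac{(\Delta J)^2}{J_1J_2}\,ds .
\]

\begin{lemma}\label{lem:mono}
We have $F_A-F_B=2\mathcal R$. On any time interval on which $B_{1,x},B_{2,x}\ge0$, the function $F_B$ is locally absolutely continuous and
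\begin{equation}\label{eq:mono}
F_B'=\int_0^1\Big[(\Delta B)^2+(B_{1,x}+B_{2,x})\frac{(\Delta J)^2}{J_1J_2}+2\,\Delta V'(X)\,\Delta X\Big]ds .
\end{equation}
The same statement holds with $A$ in place of $B$.
\end{lemma}

\begin{proof}
Let $d=\min(s,1-s)$. By \eqref{eq:Lp}, $m(t)\in W^{1,1}(\R)$, so $J$ vanishes at $s=0$ and $s=1$. Locally uniformly in $t$, the function $J_s$ is bounded in $L^4$, and the increasing function $X$ is bounded in $L^8$. Hence $J=O(d^{3/4})$ and $X=O(d^{-1/8})$. We may therefore integrate by parts:
\[
F_A-F_B=2\int\Delta J_s\,\Delta X=-2\int\Delta J\,\Delta(1/J)=2\mathcal R .
\]

From \eqref{eq:Lag},
\begin{align*}
\partial_t(\Delta B\,\Delta X)={}&\partial_s\big[\Delta B\,\Delta J+\Delta(J^2B_s)\,\Delta X\big]+(\Delta B)^2+2\,\Delta V'(X)\,\Delta X\\
&-\Delta B_s\,\Delta J-\Delta(J^2B_s)\,\Delta(1/J).
\end{align*}
In the second line, the coefficient of $B_{1,s}$ is
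\[
-(J_1-J_2)-J_1^2\Big(\frac1{J_1}-\frac1{J_2}\Big)=\frac{(\Delta J)^2}{J_2},
\]
and that of $B_{2,s}$ is $(\Delta J)^2/J_1$. This gives the integrand of \eqref{eq:mono}, all of whose terms are nonnegative.

It remains to remove the bracket. Multiply by a cutoff $\zeta(s)$ that vanishes for $d\le\delta$, equals $1$ for $d\ge2\delta$, and is linear in between. Each $B_i$ is monotone and bounded in $L^8$. So $|B_i|$ and $\int B_{i,s}\,ds$ are $O(\delta^{-1/8})$ on the support of $\zeta'$. The bracket thus contributes
\[
O\big(\delta^{3/4-1/8}+\delta^{-1+3/2-1/8-1/8}\big)=O(\delta^{1/4}),
\]
locally uniformly in $t$. Integrate in time and let $\delta\to0$, using monotone convergence.
\end{proof}

\subsection{Uniqueness in Theorems \ref{thm:long} and \ref{thm:point}}

Suppose that the two equilibria have the same data. Note that $\Delta A=\Delta a$, $\Delta B=\Delta b$ and $\|\Delta X\|_2=W_2(m_1(t),m_2(t))$. We claim that
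\begin{equation}\label{eq:ends}
\lim_{t\to0}F_A=0,\qquad \limsup_{t\to T}F_B\le0 .
\end{equation}
By \eqref{eq:W2} and \eqref{eq:Lp}, $|F_A|=O(\sqrt t\,|\log t|)$ as $t\to0$. In the planning problem, $F_B\to0$ as $t\to T$ in the same way. In the terminal cost problem, both $a_i$ are uniformly within $o(1)$ of the same nondecreasing function $a_0$, by Lemma~\ref{lem:drift}(c). Hence $F_B\le F_A\le o(1)\|\Delta X\|_1$. This proves \eqref{eq:ends}.

\paragraph{Long horizons.} Take $\eps$ and $\tau$ from Proposition~\ref{prop:long}, and let $T\ge T_0=2\tau+2/\eps$. The formula for $F_A$ is valid up to time $T-\tau$, and the formula for $F_B$ is valid after time $\tau$. We pass slowly from one to the other.

Let $\theta(t)$ equal $1$ for $t\le\tau$, decrease with slope $-\eps/2$ until it reaches $0$, and vanish afterwards. Put $F=\theta F_A+(1-\theta)F_B$. Lemma~\ref{lem:mono} gives, for almost every $t\in(0,T)$,
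\begin{align*}
F'&\ge\theta\|\Delta A\|_2^2+(1-\theta)\|\Delta B\|_2^2+2\eps\mathcal R+2\theta'\mathcal R\\
&\ge\theta\|\Delta A\|_2^2+(1-\theta)\|\Delta B\|_2^2+\eps\mathcal R .
\end{align*}
By \eqref{eq:ends}, the last expression vanishes. Thus $\Delta J=0$. It follows that $\Delta A=-\Delta B$, and so both are zero. Now \eqref{eq:Lag} gives $\partial_t\Delta X=0$, and \eqref{eq:W2} gives $\Delta X=0$. Hence $m_1=m_2$.

\paragraph{A common starting point.} Let $m_0=\delta_y$. By Proposition~\ref{prop:point}, formula \eqref{eq:mono} holds on all of $(0,T)$. Near $t=0$, both $b_i$ are within a bounded distance of the same increasing function $b_0^y$. So $F_B\ge-C_*\|\Delta X\|_1$ there, and this bound tends to $0$ as $t\to0$. By \eqref{eq:ends}, the nondecreasing function $F_B$ is identically zero. As $B_{i,x}>0$, formula \eqref{eq:mono} gives $\Delta B=\Delta J=0$, and we conclude as before. \qed

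\section{Existence, and multiplicity at an intermediate horizon}

\subsection{Existence in Theorems \ref{thm:long} and \ref{thm:point}}\label{sec:ex}

Let $\mathsf R$ be the mixture of bridges on $[0,T]$ whose endpoint law is proportional to $k_T(y,z)\,m_0(dy)\,m_T(dz)$ in the planning problem, and to $k_T(y,z)\,m_0(dy)\,e^{-u_T(z)/2}dz$ in the terminal cost problem. Call a path law $P$ \emph{admissible} if it has the prescribed end marginals and finite relative entropy $\cH(P|\mathsf R)$. Such laws exist, by the lower bound on $k_T$. With $m^P$ the flow of marginals of $P$, set
\[
\cJ(P)=\cH(P|\mathsf R)-\frac g2\iint(m^P)^2,\qquad I_m=\int_0^Tm(t,\xi_t)\,dt .
\]
By \eqref{eq:Kh} and the entropy inequality, for every $K>0$,
\[
\iint(m^P)^2=\E_PI_{m^P}\le K^{-1}\big(\cH(P|\mathsf R)+C_K(1+T)\big).
\]
So a minimizing sequence $P_j$ has bounded entropy. Along a subsequence, $dP_j/d\mathsf R$ converges weakly in $L^1(\mathsf R)$ to the density of an admissible $P$. The marginals $m_j(t)$ converge weakly to $m(t)=m^P(t)$.

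For $t<t'$, the joint density of $(\xi_t,\xi_{t'})$ under a bridge is continuous. By Lemma~\ref{lem:bridge} and the Markov property, it is bounded by an integrable function of $(t,t')$ that does not depend on the endpoints. Dominated convergence gives $\E_{\mathsf R}(I_{m_j}-I_m)^2\to0$. By \eqref{eq:Kh} it follows that $\E_{\mathsf R}e^{K|I_{m_j}-I_m|}\to1$ for every $K$. The entropy inequality then gives $\E_{P_j}|I_{m_j}-I_m|\to0$. After truncating $I_m$, it also gives $\E_{P_j}I_m\to\E_PI_m$. Thus $\iint m_j^2\to\iint m^2$. As entropy is lower semicontinuous, $P$ minimizes $\cJ$.

Let $P^*$ be the admissible minimizer of the strictly convex functional $\cJ_m(P')=\cH(P'|\mathsf R)-g\E_{P'}I_m$. Given its endpoints, it is the bridge weighted by $e^{gI_m}$. Its endpoint law has the form $k^m(0,y;T,z)\gamma(dy)\varphi(dz)$. With one prescribed marginal, this is the chain rule for entropy. With two, it is the theorem of \cite{RT}: if the reference law is absolutely continuous with respect to the product of its marginals, a finite-entropy projection onto given marginals has a density of product form.

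By concavity of the interaction term and convexity of $\cJ_m$,
\begin{equation}\label{eq:dir}
\cJ\big(P+\theta(P^*-P)\big)-\cJ(P)\le\theta\big(\cJ_m(P^*)-\cJ_m(P)\big),\qquad0<\theta\le1 .
\end{equation}
The right side is negative unless $P=P^*$. Hence $P=P^*$, and $m$ is an equilibrium. This completes the proofs of Theorems~\ref{thm:long} and~\ref{thm:point}. \qed

\subsection{Proof of Theorem \ref{thm:many}(a)}

We take two groups that can either stay apart or meet. Let $\cE(f)=\int\big((\sqrt f)_x^2-\frac g2f^2\big)dx$. The sharp Gagliardo--Nirenberg inequality on the line gives $\cE(f)\ge-g^2(\int f)^3/48$. Equality holds for the soliton $S=\frac g{32}\operatorname{sech}^2(gx/8)$, which has
\[
\int S=\frac12,\qquad\int(\sqrt S)_x^2=\frac{g^2}{384},\qquad\int S^2=\frac g{96}.
\]
Take $m_0=m_T=S(\cdot-1)+S(\cdot+1)$ and $T=24/g$. In this subsection $C$ is absolute, and $o(1)$ refers to $g\to\infty$.

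Let $\mathsf W$ be the law of Brownian motion with generator $\partial_x^2$, started from $m_0$. After adding a constant to $\cJ$, we have $\cJ(P)=\cH(P|\mathsf W)+\iint(Vm-\frac g2m^2)$, where $m=m^P$. The end marginals coincide and have finite entropy, so F\"ollmer's time reversal formula \cite{Fo} bounds $\cH(P|\mathsf W)$ below by $\int_0^T\big(\frac14|\dot m|^2+\int(\sqrt m)_x^2\big)dt$. Here $|\dot m|$ is the speed in $W_2$. Consequently
\begin{equation}\label{eq:Fo}
\cJ(P)\ge\int_0^T\Big(\frac14|\dot m|^2+\cE(m(t))\Big)dt .
\end{equation}

\paragraph{Upper bounds.} Let $\eta$ be the stationary diffusion with drift $S'/S$ and law $2S$. Consider $\xi_t=\eta_t\pm\ell(t)$, with an independent fair sign and $\ell(0)=\ell(T)=1$. By Girsanov's formula, its entropy relative to $\mathsf W$ is at most $\log2+\frac14\int\dot\ell^2+Tg^2/192$. Also $\frac g2\int m^2\ge g^2/96$ at all times, and $\frac g2\int m^2=g^2/48$ when $\ell=0$.

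First take $\ell\equiv1$. Then take $\ell$ equal to $0$ on the middle third of $[0,T]$ and linear on the other two thirds. These choices give, respectively,
\begin{equation}\label{eq:up}
\cJ/g\le-\tfrac18+o(1),\qquad \cJ/g\le-\tfrac18-\tfrac1{48}+o(1).
\end{equation}

\paragraph{Lower bound.} Let $\mu(P)=\sup_tW_2\big(m(t),\frac12(\delta_{-1}+\delta_1)\big)$, and suppose $\mu(P)\le\mu_0\le1$. Take smooth $\chi_\pm$ with $\chi_+^2+\chi_-^2=1$ and $\chi_\pm=1$ for $\pm x\ge1/2$. The masses of $\chi_\pm^2m$ are $\frac12+O(\mu_0^2)$ and sum to one. The mass of $m$ in $[-\frac34,\frac34]$ is $O(\mu_0^2)$. Expanding the energy gives
\[
\cE(m)\ge\cE(\chi_+^2m)+\cE(\chi_-^2m)-C-g\int_{|x|\le1/2}m^2 .
\]
We use the inequality $\|f\|_4^4\le\|f\|_2^3\|f'\|_2$. If $\|(\sqrt m)_x\|_2\ge g$, it gives $\cE(m)\ge0$. Otherwise, applied to a cutoff of $\sqrt m$, it bounds the last term above by $Cg^2\mu_0^3$. In both cases $\cE(m)\ge-g^2(1/192+C\mu_0^3)-C$.

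The curve $m(t)$ has length at least $2\mu(P)-o(1)$. So \eqref{eq:Fo} gives
\begin{equation}\label{eq:low}
\cJ(P)/g\ge-\tfrac18+\tfrac1{24}\mu(P)^2-C\mu_0^3-o(1).
\end{equation}
Fix $\mu_0$ with $C\mu_0^3<\min(\mu_0^2/24,1/48)$, and take $g$ large.

The set $\{\mu\le\mu_0\}$ is weakly closed and contains the first competitor. By Section~\ref{sec:ex}, $\cJ$ has a minimizer $P$ on this set. By \eqref{eq:up} and \eqref{eq:low}, $\mu(P)<\mu_0$. Since $\mu^2$ is convex and $\mu(P^*)<\infty$, the law $P+\theta(P^*-P)$ stays in the set for small $\theta$. Then \eqref{eq:dir} shows that $m^P$ is an equilibrium. By the second bound in \eqref{eq:up}, a global minimizer has $\mu>\mu_0$. Its flow is a second equilibrium. \qed

\section{Discussion and Conclusions}

The uniqueness results rest on two facts.
\begin{enumerate}
\item For a linear reward, subtracting the rank removes the attraction from the source term in the equation for the drift. Convexity of the potential then makes the corrected drift increasing, except in a time layer at one end.
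\item When two equilibria have increasing corrected drifts, their difference at equal rank obeys a monotonicity formula. On a long horizon, the forward and backward formulas overlap for long enough to be joined.
\end{enumerate}

For the quartic potential of \cite{RG}, Theorems~\ref{thm:long} and~\ref{thm:many}(b) prove a contrast between $\alpha=1$ and $\alpha=3$ in the full PDE system. Long-horizon uniqueness holds for all $g$ and all data in the first case, and fails for some $g$ and some data in the second. Theorem~\ref{thm:many}(a) exhibits behavior that a one-bump ansatz cannot see: for fixed data, the game has several equilibria at one horizon and only one at all large horizons.

Some questions remain open. We have not estimated $T_0$ numerically, and for the Gaussian data of \cite{RG} we do not treat horizons below $T_0$. We also prove nothing for $0<\alpha<1$ or $1<\alpha\le2$, where the cancellation leading to \eqref{eq:AB} is lost. Finally, the use of rank restricts the method to one space dimension.

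\appendix
\section{Proof of Theorem \ref{thm:many}(b)}

We construct a time-periodic equilibrium by bifurcation, as was done on the torus in \cite{CN}. Its frequency comes from the classical unstable eigenvalue of supercritical standing waves \cite{Gr}. All functions below are even in $x$.

\paragraph{The stationary state.} Let $H=-\partial_x^2+1+\eps^2V(\eps x)$. Let $w>0$ be a symmetric decreasing minimizer of $\langle Hw,w\rangle/\|w\|_{2\alpha+2}^2$, scaled so that $Hw=w^{2\alpha+1}$. As $\eps\to0$ these form a minimizing family for the problem without potential. So $w$ converges in $H^1$ to the positive even solution $w_0$ of $-w_0''+w_0=w_0^{2\alpha+1}$. Put
\[
L_-=H-w^{2\alpha},\qquad L_+=H-(2\alpha+1)w^{2\alpha}.
\]
Then $L_-\ge0$ has kernel $\R w$. By minimality, $L_+$ has exactly one negative eigenvalue. For small $\eps$, which we now fix, two further facts hold.
\begin{itemize}
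\item $L_+$ is invertible. Otherwise, kernel elements normalized in $H^1$ would have a nonzero even weak limit in the kernel of the limiting operator. That kernel is spanned by the odd function $w_0'$.
\item $L_+$ has a negative direction in $w^\perp$. At $\eps=0$, the function $xw_0'+w_0/2$ is orthogonal to $w_0$, and by scaling its quadratic form is a positive multiple of $2-\alpha$. This persists after projection onto $w^\perp$.
\end{itemize}

For $\lambda>0$, solutions of
\begin{equation}\label{eq:eig}
L_+p=-\lambda q,\qquad L_-q=\lambda p
\end{equation}
correspond to the kernel of $L_++\lambda^2L_-^{-1}$, compressed to $w^\perp$. This operator has compact resolvent, and its eigenvalues increase strictly with $\lambda$. The second is positive for $\lambda>0$. The first is negative at $\lambda=0$, and by compactness it is positive for large $\lambda$. Hence \eqref{eq:eig} has a nonzero solution $(p,q)$ for exactly one value $\lambda_0>0$, and this solution is unique up to a factor.

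\paragraph{Bifurcation.} For $G(\sigma,x)$ of period $2\pi$ in $\sigma$, let $\check G(\sigma,x)=G(-\sigma,x)$ and
\[
\mathcal F(\lambda,G)=\lambda G_\sigma+HG-|G\check G|^\alpha G .
\]
This is a $C^2$ map from $H^1_\sigma L^2_x\cap L^2_\sigma D(H)\subset C_\sigma H^1_x$ to $L^2_\sigma L^2_x$, and $\mathcal F(\lambda,w)=0$. Its derivative in $G$ at $w$ is Fredholm of index zero. It maps $p_1\cos j\sigma+q_1\sin j\sigma$ to
\[
(L_+p_1+j\lambda q_1)\cos j\sigma+(L_-q_1-j\lambda p_1)\sin j\sigma .
\]
At $\lambda_0$ the kernel is spanned by $Z=p\cos\sigma+q\sin\sigma$, and the range is orthogonal to $Z^*=p\cos\sigma-q\sin\sigma$. Moreover
\[
\langle Z_\sigma,Z^*\rangle=2\pi\langle p,q\rangle=2\pi\lambda_0^{-1}\langle L_-q,q\rangle>0 .
\]
These are the hypotheses of the Crandall--Rabinowitz theorem \cite{CR}. It gives zeros $G=w+\delta Z+o(\delta)$ of $\mathcal F$, with $\lambda$ near $\lambda_0$. Fix a small $\delta\ne0$.

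On the set $\{G<0\}$ we have $|G\check G|^\alpha<1$. Testing the equation with the negative part of $G$ therefore gives $G\ge0$. By the maximum principle $0<G\le Ke^{-|x|/2}$ for some $K$, and $G$ is smooth.

\paragraph{Two equilibria.} The integral $\int G\check G\,dx$ does not depend on $\sigma$. Choose $\beta>0$ so that
\[
\Gamma=e^{t/\eps^2}G(\lambda t/\eps^2,x/\eps),\qquad\Phi=\beta e^{-t/\eps^2}\check G(\lambda t/\eps^2,x/\eps)
\]
satisfy $\int\Phi\Gamma\,dx=1$. They solve \eqref{eq:CH} with $g=\eps^{-2}\beta^{-\alpha}$. They are bounded on finite time intervals, so they have the form \eqref{eq:def} there.

The density $m=\Phi\Gamma$ is even in $t$ and has period $T_1=2\pi\eps^2/\lambda$. It is not stationary, since $G\check G=w^2+2\delta wp\cos\sigma+o(\delta)$. Choose $t_0$ with $\partial_tm(t_0,\cdot)\not\equiv0$. The flows $m(t_0+t)$ and $m(-t_0+t)$ both equal $m(t_0)$ at $t=0$ and at $t=nT_1$. They are distinct, because their time derivatives at $t=0$ are opposite. \qed

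\begin{thebibliography}{99}
\small
\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2 (2007).
\bibitem{HMC} M. Huang, R. Malham\'e and P. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.} 6 (2006).
\bibitem{GMMZ} W. Gangbo, A. M\'esz\'aros, C. Mou and J. Zhang. Mean field games master equations with nonseparable Hamiltonians and displacement monotonicity. \emph{Ann. Probab.} 50 (2022).
\bibitem{BF} M. Bardi and M. Fischer. On non-uniqueness and uniqueness of solutions in finite-horizon mean field games. arXiv:1707.00628.
\bibitem{CP} M. Cirant and A. Porretta. Long time behaviour and turnpike solutions in mildly non-monotone mean field games. arXiv:2101.09965.
\bibitem{CDB} M. Cirant and N. De Bernardi. The local turnpike property in mean field control and games with quadratic Hamiltonian. Preprint.
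\bibitem{GKM} M. Ghattassi, F. Kong and N. Masmoudi. Local turnpike stability for two-population second-order mean-field game systems. arXiv:2610.17103.
\bibitem{BC} A. Briani and P. Cardaliaguet. Stable solutions in potential mean field game systems. arXiv:1612.01877.
\bibitem{CT} M. Cirant and D. Tonon. Time-dependent focusing mean-field games: the sub-critical case. arXiv:1704.04014.
\bibitem{Cir} M. Cirant. On the existence of oscillating solutions in non-monotone mean-field games. arXiv:1711.08047.
\bibitem{RG} A. A. Rezaei Lori and P. Grover. Topological bifurcations in a mean-field game. arXiv:2405.05473.
\bibitem{USG} D. Ullmo, I. Swiecicki and T. Gobron. Quadratic mean field games. \emph{Phys. Rep.} 799 (2019).
\bibitem{LD} P. Le Doussal. Ranked diffusion, delta Bose gas, and Burgers equation. \emph{Phys. Rev. E} 105 (2022).
\bibitem{Ts2} L.-C. Tsai. High moments of the SHE in the clustering regimes. \emph{J. Funct. Anal.} (2025).
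\bibitem{AC} B. Andrews and J. Clutterbuck. Proof of the fundamental gap conjecture. \emph{J. Amer. Math. Soc.} 24 (2011).
\bibitem{Con} G. Conforti. Weak semiconvexity estimates for Schr\"odinger potentials and logarithmic Sobolev inequality for Schr\"odinger bridges. \emph{Probab. Theory Related Fields} 189 (2024).
\bibitem{KMS} A. Kamenev, B. Meerson and P. Sasorov. Short-time height distribution in the one-dimensional Kardar--Parisi--Zhang equation: starting from a parabola. \emph{Phys. Rev. E} 94 (2016).
\bibitem{KLD} A. Krajenbrink and P. Le Doussal. Inverse scattering of the Zakharov--Shabat system solves the weak noise theory of the Kardar--Parisi--Zhang equation. \emph{Phys. Rev. Lett.} 127 (2021).
\bibitem{Ts1} L.-C. Tsai. Integrability in the weak noise theory. \emph{Trans. Amer. Math. Soc.} 376 (2023).
\bibitem{BL} H. Brascamp and E. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22 (1976).
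\bibitem{DS} E. B. Davies and B. Simon. Ultracontractivity and the heat kernel for Schr\"odinger operators and Dirichlet Laplacians. \emph{J. Funct. Anal.} 59 (1984).
\b
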